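# Exact Analysis of Two-Vertex Polytopic Systems Requires Algebraic Degree $2^{\Theta(n^2)}$

Claude

*Autonomous unpublished manuscript*

In this paper it is determined how complicated an exact test for a common quadratic Lyapunov function of two real $n\times n$ matrices has to be. The least degree of a necessary and sufficient condition built from polynomial inequalities in the entries is shown to be $2^{\Theta(n^2)}$. If the matrices differ by rank at most $r$, the least degree is $n^{\Theta(r^2)}$ for $1\le r\le n^{0.49}$, and it is polynomial in $n$ only for bounded $r$. An algebraic procedure that decides the general problem exactly needs $\Omega(n^2/\log n)$ steps of polynomial degree, where a whole Lyapunov equation or Newton system counts as one step. Moreover, the optimal value of the associated semidefinite program cannot in general be reached by finitely many arithmetic operations and root computations of degree $2^{o(n^2)}$, even if the two vertices are arbitrarily close. The results concern exact answers and do not restrict approximate solvers.

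**Keywords:** Linear matrix inequalities; Quadratic stability; Semidefinite programming; Algebraic degree; Galois theory

## 1 Introduction and motivation

In this work the semidefinite programs (SDPs) that arise in the analysis of polytopic linear differential inclusions are studied, see Boyd et al. (1994). They have one constraint for each vertex, and all constraints share a matrix variable $P$. A single constraint in $P$ can be handled by a Lyapunov equation or by the Kalman–Yakubovich–Popov (KYP) lemma. Harju Johansson and Hansson (2010) treat several vertices by an interior-point method whose preconditioners keep only one vertex, either an averaged one or a dominant one. This raises the question whether the reduction can be made exact. Is there a counterpart of the KYP lemma for two vertices, or a finite sequence of Lyapunov, Riccati and eigenvalue problems that gives the answer?

Exact conditions are known in special cases. Commuting matrices are treated in Narendra and Balakrishnan (1994) and second-order systems in Shorten and Narendra (2002). Two Hurwitz matrices that differ by rank one have a common quadratic Lyapunov function if and only if their product has no negative real eigenvalue, Shorten and Narendra (2003), King and Nathanson (2006). A comparable condition for general pairs has long been sought, see the survey by Shorten et al. (2007).

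Kozyakin (1990) showed that stability under arbitrary switching has no algebraic criterion in discrete time. Existence of a Lyapunov function of fixed degree, in contrast, is a semialgebraic property, Ahmadi and Jungers (2016). The question here is therefore quantitative. Nie et al. (2010) computed the algebraic degree of SDPs with generic coefficients. Their result gives no lower bound for Lyapunov inequalities, which have only $O(n^2)$ parameters and, for one vertex, a rational solution.

Here it is shown that a second vertex raises the degree of the best criterion from polynomial to $2^{\Theta(n^2)}$. The main step is to identify the solution of an analysis problem with a linear space lying on four quadrics. The count of such spaces is taken from Debarre and Manivel (1998) and their Galois group from Hashimoto and Kadets (2022). The use of Galois groups to exclude exact algorithms follows Bajaj (1988) and Bannister et al. (2015). The passage to two vertices is related to the block construction of Blondel and Tsitsiklis (1997) and to the graphs of Lyapunov inequalities in Ahmadi et al. (2014). The upper bounds follow from known elimination results.

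Real symmetric matrices of order $n$ are denoted $\mathbb S^n$, and $\langle X,Y\rangle=\operatorname{Tr}(XY)$. Throughout, $\mathbb K_0$ is a countable subfield of $\mathbb R$. Data are *generic* over such a field if their free entries are algebraically independent over it. Every nonempty open set contains generic data.

## 2 Problem Definition

The optimization problem is

$$
\inf\ \langle C,P\rangle\quad\text{s.t.}\quad A_i^TP+PA_i+M_i\preceq0,\quad i=1,\dots,n_i, \tag{1}
$$

with variable $P\in\mathbb S^n$. Up to the signs of $A_i$ and $M_i$, this is the problem of Harju Johansson and Hansson (2010) without inputs or vector variables. Lower bounds for (1) therefore apply to their problem as well. A pair $(A_1,A_2)$ is *quadratically stable* if some $P$ satisfies

$$
P\succ0,\qquad A_i^TP+PA_i\prec0,\quad i=1,2. \tag{2}
$$

**Definition 2.1:** A *criterion* is a finite Boolean combination of sign conditions on real polynomials in the entries of $A_1,A_2$. Its degree is the largest degree of these polynomials. Let $d(n,r)$ be the least degree of a criterion that is equivalent to quadratic stability for all pairs of order $n$ with $\operatorname{rank}(A_1-A_2)\le r$.

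Nested computations are covered by the next definition.

**Definition 2.2:** A *procedure of degree* $b\ge2$ keeps a list of real numbers, initially the data. A step is one of the following.

- (R) Append finitely many quotients $g_1/g_0,\dots,g_s/g_0$, where the $g_i$ are real polynomials of degree at most $b$ in the listed numbers and the value of $g_0$ is nonzero.
- (E) Append a real root, specified by its position in increasing order, of a nonzero polynomial of degree at most $b$ whose coefficients are listed.

The signs of the listed numbers determine the next step, or else the output, which is a decision or an entry of the list.

With $b=n^{O(1)}$, one step covers a matrix product, an inverse, a Lyapunov equation or a complete Newton system. The eigenvalues of a matrix of order $O(n)$, and with them the stabilizing solution of a Riccati equation, take $O(n)$ such steps.

## 3 Main Results

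The following theorems are proved in Appendix A from the constructions in Sections 4 and 5.

**Theorem 3.1:** *There are constants $c_1,c_2>0$ such that, for $n\ge2$ and $1\le r\le n$,*

$$
c_1r^2\log(2+n/r^2)\ \le\ \log d(n,r)\ \le\ c_2\min\{r^2\log n,\ n^2\}. \tag{3}
$$

*In particular $d(n,n)=2^{\Theta(n^2)}$. For $r=n$ the lower bound also holds for criteria that are correct only on a dense set of pairs.*

Thus criteria of polynomial degree exist precisely for bounded rank. Consider also a test that asks whether a matrix of order $N$, with polynomial entries of degree at most $N$, has a negative or an imaginary eigenvalue. This is a criterion of degree $N^{O(1)}$, so for general pairs it needs $N=2^{\Omega(n^2)}$. Even $n$-fold Kronecker products are too small.

**Theorem 3.2:** *Let $n\ge2$ and $1\le r\le n$. If a procedure of degree $b$ decides quadratic stability in at most $k$ steps for all pairs of order $n$ with $\operatorname{rank}(A_1-A_2)\le r$, then*

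$$
(k+1)\log(2b)\ \ge\ c_1r^2\log(2+n/r^2).
$$

*Conversely, $O(1+\log d(n,r)/\log b)$ steps suffice.*

Hence no exact test for general pairs consists of $o(n/\log n)$ Riccati or eigenvalue problems of order $O(n)$ together with $o(n^2/\log n)$ matrix products, inversions and Lyapunov equations. For the optimal value, no number of such operations is enough.

**Theorem 3.3:** *For each $p\ge2$ there is an integer $D_p\ge(4/3)^{p^2}$ with the following properties. Let $n\ge15p+10$ and $0<\delta<1$. Consider the instances of (1) with $n_i=2$, $A_1=-I$, $\|A_2+I\|<\delta$ and $C,M_1,M_2\succeq0$.*

*(a) Some instance with rational data has an optimal value of degree $D_p$ over $\mathbb Q$, with alternating or symmetric Galois group.*

*(b) No procedure of degree less than $D_p$ computes the optimal value of every instance in finitely many steps.*

*(c) A procedure of degree $2^{O(n^2)}$ does.*

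*Parts (a) and (b) also hold for $n_i=6$, $n=3p+2$ and $A_1=\dots=A_6=-I$.*

For example, $D_2=512$ and $D_3=32768$.

## 4 Covering Problems of High Degree

For a family $\mathcal Y\subset\mathbb S^\nu$ of positive semidefinite matrices, define

$$
v=\inf\{\langle C,P\rangle: P\succeq Y\text{ for all }Y\in\mathcal Y\}. \tag{4}
$$

A feasible $P_*$ is optimal if there are $Y_j\in\mathcal Y$ and $Z_j$ with

$$
C=\sum_jZ_j,\qquad Z_j\succeq0,\qquad (P_*-Y_j)Z_j=0. \tag{5}
$$

Indeed, every feasible $P$ then satisfies $\langle C,P-P_*\rangle=\sum_j\langle Z_j,P-Y_j\rangle\ge0$. Two families are constructed. The first is used for large rank and the second for small rank.

### 4.1 Family I

Let $p\ge2$ and $\nu=3p+2$. For an unknown $(2p+2)\times p$ matrix $X$, consider the four Riccati equations

$$
R_j(X)=\begin{bmatrix}I\\X\end{bmatrix}^TQ_j\begin{bmatrix}I\\X\end{bmatrix}=0,\qquad
Q_j=\begin{bmatrix}H_j&L_j^T\\L_j&E_j\end{bmatrix}\in\mathbb S^\nu,\quad j=1,\dots,4. \tag{6}
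$$

**Lemma 4.1:** *If $Q=(Q_1,\dots,Q_4)$ is generic over $\mathbb K_0$, then (6) has a finite number $D_p\ge(4/3)^{p^2}$ of complex solutions. Their Galois group over $\mathbb K_0(Q)$ contains the alternating group.*

*Proof* See Section A.1. □

**Lemma 4.2:** *There is a nonempty open set of pairs $(Q,C)$ with $C\succ0$, and there are matrices $Y_0,\dots,Y_5\succeq0$ depending rationally on $Q$, with the following property. If $(Q,C)$ is in this set and generic over $\mathbb K_0$, then the value (4) has degree $D_p$ over $\mathbb K_0(Q,C)$, and its Galois group contains the alternating group.*

*Proof* First a base point $Q^\circ$ is chosen. Take $H_j=0$ and $E_j=0$. Split $X$ into two blocks of size $(p+1)\times p$, and choose the $L_j$ so that the four matrices $L_j^TX$ are the first $p$ rows and the last $p$ rows of each block.

The linear map $X\mapsto(L_j^TX+X^TL_j)_{j=1}^4$ is then bijective. To see this, note that a block of an element of its kernel satisfies $x_{ij}=-x_{ji}$ and $x_{i+1,j}=-x_{j+1,i}$ for $i,j\le p$. Hence $x_{i+1,j}=x_{i,j+1}$ for $j<p$, so the block is constant on antidiagonals. Each antidiagonal contains an entry $x_{ii}$ or $x_{i+1,i}$, and these vanish. The map is thus injective, and both spaces have dimension $2p(p+1)$.

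By the implicit function theorem, (6) has a real solution $X$ near zero for all $Q$ near $Q^\circ$. Put $Q_0=0$ and define, for $j=0,\dots,4$,

$$
\Pi=I-\begin{bmatrix}X^TX&X^T\\X&0\end{bmatrix},\qquad
Y_j^{-1}=I+\begin{bmatrix}L_j^T\\I\end{bmatrix}(I+E_j)^{-1}\begin{bmatrix}L_j&I\end{bmatrix}-\begin{bmatrix}H_j&0\\0&0\end{bmatrix}. \tag{7}
$$

These matrices are positive definite near the base point. The $(2,2)$-block of $Y_j^{-1}-\Pi$ is $(I+E_j)^{-1}\succ0$, and its Schur complement is $-R_j(X)=0$. Therefore $Y_j^{-1}-\Pi\succeq0$, and its kernel is spanned by the columns of

$$
U_j=\begin{bmatrix}I\\-(I+E_j)X-L_j\end{bmatrix}.
$$

Finally let $U_5=[\,0\ \ I_{2p+2}\,]^T$ and $Y_5=U_5U_5^T$, and note that $U_5^T\Pi U_5=I$. It follows that $P_*=\Pi^{-1}$ satisfies

$$
P_*\succeq Y_j,\qquad(P_*-Y_j)\Pi U_j=0,\qquad j=0,\dots,5.
$$

At the base point the map $\Delta\mapsto(U_j^T\Delta U_j)_{j=0}^5$ is injective on $\mathbb S^\nu$. Indeed, for $\Delta$ in its kernel, $j=5$ gives $\Delta_{22}=0$, $j=0$ gives $\Delta_{11}=0$, and the bijection above gives $\Delta_{21}=0$. The adjoint map is therefore onto. Since $\Pi=I$ at the base point, every $(Q,C)$ near $(Q^\circ,\sum_jU_j^\circ U_j^{\circ T})$ admits a representation

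$$
C=\sum_{j=0}^5\Pi U_j\Lambda_jU_j^T\Pi,\qquad\Lambda_j\succ0 .
$$

Here $C\succ0$, and (5) gives $v=\langle C,\Pi^{-1}\rangle$.

Now let $(Q,C)$ be generic. Adjoining $C$ does not change the Galois group in Lemma 4.1. The conjugates of $\Pi$ are obtained by inserting the $D_p$ solutions of (6) in (7). They are invertible, and they are distinct since $-X$ is a block of $\Pi$. The free entries of $C$ are algebraically independent over the field containing these conjugates. Hence the $D_p$ values $\langle C,\Pi^{-1}\rangle$ are distinct, and the group permutes them as it permutes the solutions. □

**Lemma 4.3:** *Let $v$ have degree $D\ge5$ over a field $\mathbb K\subset\mathbb R$, with a Galois group containing the alternating group. The same holds after any finite sequence of extensions of $\mathbb K$, each of degree less than $D$.*

*Proof* One such extension replaces the group by a subgroup of index less than $D$. Its intersection with the alternating group has index less than $D$ there. The alternating group is simple and has more than $(D-1)!$ elements, so it acts trivially on the cosets. The index is therefore one. □

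### 4.2 Family II

Let $\Gamma(y)$ be a row of $\nu$ real polynomials of degree at most $\ell$, and take $\mathcal Y=\{\Gamma(y)^T\Gamma(y):-1\le y\le1\}$. Write $q=\nu(\nu+1)/2$.

**Lemma 4.4:** *Let $\nu\ge2$ and $\ell\ge4q$. There are $\Gamma$ and an invertible $F$ such that, for $C=F^TF$, the value (4) is positive and algebraic over $\mathbb K_0(\Gamma,F)$, of degree at least $\binom{\lfloor\ell/3\rfloor}{q}$.*

*Proof* For an invertible symmetric $\Pi$ put $h(y)=1-\Gamma(y)\Pi\Gamma(y)^T$. Let $\mathcal V$ be the complex variety of tuples $(\Gamma,\Pi,y_1,\dots,y_q)$ with distinct $y_j$ and

$$
h(y_j)=h'(y_j)=0,\qquad j=1,\dots,q. \tag{8}
$$

Write $u_j=\Gamma(y_j)$. The Jacobian of (8) with respect to $(\Pi,y_1,\dots,y_q)$ is block triangular. It is invertible exactly when the $u_j^Tu_j$ form a basis of the symmetric matrices and all $h''(y_j)\ne0$. Call this open subset $\mathcal V^\circ$.

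*The solutions are conjugate.* Write $\Pi=gg^T$ over $\mathbb C$. Then (8) says that the value and derivative of $\Gamma g$ at each $y_j$ lie in the tangent bundle of the complex unit sphere, which is irreducible for $\nu\ge2$. By Hermite interpolation, $\Gamma g$ is determined by these data and by its quotient on division by $\prod_j(y-y_j)^2$, which is arbitrary. Thus $\mathcal V$ is the image of an irreducible variety, and $\mathcal V^\circ$ is irreducible. For generic $\Gamma$, its points over $\Gamma$ are consequently finite in number and conjugate over $\mathbb K_0(\Gamma)$.

*There are many solutions.* Let $L=\lfloor\ell/3\rfloor$. At $L$ distinct points $z_i$, prescribe $\Gamma(z_i)=\Gamma''(z_i)=a_i$ and $\Gamma'(z_i)=0$. For each $q$-element index set $S$, solve $a_i\Pi a_i^T=1$, $i\in S$. For general rows $a_i$, the solution is unique and invertible, and it satisfies none of the equations with $i\notin S$. These are Zariski-open conditions. For a given $S$ they are met by unit rows whose outer products form a basis, with the other rows zero.

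Since $h''(z_i)=-2$ for $i\in S$, this gives $\binom Lq$ points of $\mathcal V^\circ$ with distinct $\Pi$. They persist under small changes of $\Gamma$. Having that many such points is a constructible condition over $\mathbb Q$, so it holds for every generic $\Gamma$.

*One solution is optimal.* Let $\chi$ be the Chebyshev polynomial of degree $q$, with zeros $y_j$. Fejér's polynomials

$$
\varphi_j(y)=(1-yy_j)\left(\frac{\chi(y)}{q(y-y_j)}\right)^2
$$

are nonnegative on $[-1,1]$, sum to one, and satisfy $\varphi_j(y_j)=1$. Choose real unit rows $u_j$ whose outer products form a basis, and set

$$
\Gamma=(1-\chi^2/2)\sum_j\varphi_ju_j,\qquad\Pi=I.
$$

Then $\deg\Gamma<4q$, $h(y_j)=0$, and $h\ge\chi^2/2$ on $[-1,1]$. Hence $h'(y_j)=0$, $h''(y_j)>0$, and $h$ is positive elsewhere on the interval. A nearby generic real $\Gamma$ therefore has a real solution in $\mathcal V^\circ$ with $\Pi\succ0$, $y_j\in(-1,1)$ and $h\ge0$ on $[-1,1]$.

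For this solution $P_*=\Pi^{-1}$ is feasible, and $(P_*-u_j^Tu_j)\Pi u_j^T=0$. By (5), it is optimal for all $C=\sum_j\lambda_j\Pi u_j^Tu_j\Pi$ with $\lambda_j>0$. These matrices form an open subset of the positive definite cone. Choose $F$ generic over $\mathbb K_0(\Gamma)$ with $F^TF$ in this set. As in Lemma 4.2, distinct conjugates of $\Pi$ give distinct conjugates of $v=\langle C,\Pi^{-1}\rangle>0$. □

## 5 Reduction to Two Vertices

It is convenient to work in discrete time. If $T$ is nilpotent, its Cayley transform $A=(T-I)(T+I)^{-1}=I-2(T+I)^{-1}$ is Hurwitz, and

$$
(T+I)^T(A^TP+PA)(T+I)=2(T^TPT-P). \tag{9}
$$

The transform preserves the rank of the difference of two matrices.

A *network* has finitely many nodes $a$, each with an unknown $P_a\succ0$ of order $n_a$. An arc from $a$ to $a'$ demands $P_a\succ G^*P_{a'}G$. Here $G$ is either a real constant or a real filter $\Theta(zI-\Phi)^{-1}\Psi$ with $\Phi$ nilpotent. For a filter the inequality is demanded for all $|z|=1$.

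**Lemma 5.1:** *Let $\kappa$ be the total number of filter states. Let $\mu$ be the sum of $n_a+n_{a'}$ over all arcs, with filter arcs counted twice. There is a pair of order $\mu+\kappa$, with $\operatorname{rank}(A_1-A_2)\le2\mu$, that is quadratically stable if and only if the network is solvable. Its entries lie in the field generated by the arc data and are affine in the matrices of the constant arcs.*

*Proof* For each arc from $a$ to $a'$, the state space contains a source copy of $\mathbb R^{n_a}$ and a target copy of $\mathbb R^{n_{a'}}$. Order the copies belonging to each node so that target copies come first. The matrix $T_1$ maps each copy identically to the next one, and the last to zero. For a constant arc, $T_2$ maps the source copy to the target copy by $G$.

For a filter arc, add blocks $w\in\mathbb R^{n_a}$ and $y\in\mathbb R^{n_{a'}}$, and the filter state $\xi$. Let $T_2$ map the source copy identically to $w$, and $y$ identically to the target copy. In addition, let both $T_i$ map $(\xi,w)$ to

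$$
(\xi^+,y^+)=(\Phi\xi+\sigma_i\Psi w,\ \sigma_i\Theta\xi),\qquad\sigma_i=(-1)^i.
$$

All other blocks of the $T_i$ are zero. Both matrices are nilpotent, and they agree on the $(\xi,\xi)$-blocks, which gives the rank bound. Let $A_i$ be their Cayley transforms. The two copies of a constant arc form a direct summand of $T_2$ on which $A_2=-I+2T_2$. This gives the affine dependence.

Suppose that $\mathbf P\succ0$ and $\mathbf P\succ T_i^T\mathbf PT_i$ for both $i$. The diagonal blocks of $\mathbf P$ decrease along the copies of each node. One of them, call it $P_a$, is thus below all target copies and above all source copies of $a$. The inequality for $T_2$ now gives every constant arc inequality.

For a filter, evaluate the $i$th inequality at $(\xi,\sigma_iw)$ and average over $i$. The cross terms cancel, leaving

$$
\xi^*P_\xi\xi+w^*P_ww>(\Phi\xi+\Psi w)^*P_\xi(\Phi\xi+\Psi w)+(\Theta\xi)^*P_y(\Theta\xi)
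$$

for all nonzero complex $(\xi,w)$. Taking $\xi=(zI-\Phi)^{-1}\Psi w$ gives $P_w\succ G^*P_yG$. Since $P_a\succ P_w$ and $P_y\succ P_{a'}$, the arc inequality follows.

Conversely, let the network be solvable. Give every copy, and every block $w$ and $y$, a multiple of the matrix of its node. Choose the factors close to one and strictly decreasing along the identity maps. The arc inequalities remain strict, and the strict bounded real lemma supplies $P_\xi\succ0$. The resulting block-diagonal $\mathbf P$ satisfies both inequalities. By (9), this is quadratic stability. □

Networks can also express sums. An inequality $P_a\succ G^TP_{a'}G+H^TP_{a''}H$ holds if and only if there is $P_u$ satisfying the four arcs

$$
P_u\succ P_{a'}\oplus0,\qquad P_u\succ0\oplus P_{a''},\qquad
P_a\succ\begin{bmatrix}G\\\pm H\end{bmatrix}^TP_u\begin{bmatrix}G\\\pm H\end{bmatrix}. \tag{10}
$$

In one direction, average over the sign. In the other, take $P_u$ slightly larger than $P_{a'}\oplus P_{a''}$.

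**Lemma 5.2:** *Let $\nu\ge2$ and $C=F^TF\succ0$. Let $\mathcal Y$ consist of the real matrices $G^*G$, where $G$ ranges over six constant $\nu\times\nu$ matrices or over the frequency response of one $\nu\times\nu$ filter with $\kappa$ states. Put $\kappa=0$ in the first case. There is an affine line of pairs, with parameter $\tau$, that are quadratically stable exactly when $\tau^2v<1$. Their order is at most $36\nu+\kappa$, and their rank difference is at most $72\nu$. The line is defined over the field generated by $F$ and the data of $G$.*

*Proof* Let $J$ be the lower shift matrix. For $P,V,W\in\mathbb S^\nu$ and scalars $s,t$, all positive definite, impose

$$
\begin{gathered}
V\succ FPF^T+JVJ^T,\qquad t>e_\nu^TVe_\nu,\qquad s>\tau^2t,\\
W\succ se_1e_1^T+JWJ^T,\qquad P\succ G^*WG\ \text{ for every }G.
\end{gathered} \tag{11}
$$

Iterating the inequalities for $V$ and $W$ gives $t>\operatorname{Tr}(FPF^T)=\langle C,P\rangle$ and $W\succ sI$. Thus $P/s$ is feasible in (4), so $t>sv$ and $\tau^2v<1$.

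Conversely, if $\tau^2v<1$, take $s=1$ and a strictly feasible $P$ with $\tau^2\langle C,P\rangle<1$. Define $V$, $t$ and $W$ by equality in (11), with a small positive multiple of the identity added to each right-hand side. Then all inequalities hold.

By (10), the system (11) is a network. Its first four inequalities contribute $20\nu+8$ to $\mu$, and the last contributes at most $12\nu$. Hence $\mu\le36\nu$, and Lemma 5.1 applies. The parameter $\tau$ is the matrix of one scalar arc. □

**Proposition 5.3:** *There is $c_1>0$ with the following property. For every $\mathbb K_0$, $n\ge2$ and $1\le r\le n$, there is a line of pairs of order $n$ and rank difference at most $r$, defined over a real field $\mathbb K\supset\mathbb K_0$. The pairs are quadratically stable just below a point $\tau_*$ and not for $\tau\ge\tau_*$. The number $\tau_*$ is algebraic over $\mathbb K$, and*

$$
\log[\mathbb K(\tau_*):\mathbb K]\ge c_1r^2\log(2+n/r^2).
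$$

*Proof* A smaller pair can be brought to order $n$ by adding a direct summand $-I$ to both matrices. Three cases are distinguished.

If $r\le600$, take $A_1=A_2=A+\tau I$, where $A$ is the companion matrix of a generic polynomial with $n$ real roots. Then $\tau_*$ has degree $n$, which suffices for bounded $r$.

If $r>600$ and $n\le r^2$, use Family I with the largest $p$ such that $72(3p+2)\le r$. Then $p\ge2$ and $p\ge r/400$. Factorizations $Y_j=G_j^TG_j$ and $C=F^TF$ require only square roots. By Lemma 4.3, $v$ still has degree $D_p\ge(4/3)^{p^2}$ after these are adjoined. Lemma 5.2 gives $\tau_*=v^{-1/2}$, whose degree is at least that of $v$.

If $r>600$ and $n>r^2$, use Family II with $\nu=\lfloor r/72\rfloor$ and $\ell=\lfloor n/4\rfloor$. The filter

$$
G(z)=z^{-\ell-1}e_1\Gamma\big((z+z^{-1})/2\big)
$$

has one nonzero output and a shift-register realization with $2\ell+1$ states. At $z=e^{i\omega}$ it satisfies $G^*G=\Gamma(\cos\omega)^T\Gamma(\cos\omega)$. The order in Lemma 5.2 is at most $r/2+n/2+1\le n$. Since $q\le r^2/5184$, the condition $\ell\ge4q$ holds, and $\tau_*=v^{-1/2}$ has degree at least

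$$
\binom{\lfloor n/12\rfloor}{q}\ge\Big(\frac n{13q}\Big)^q\ge(2+n/r^2)^q.
$$

Finally, $q=\Omega(r^2)$. □

## 6 Conclusions

The least degree of an exact criterion for quadratic stability of two matrices has been shown to be $2^{\Theta(n^2)}$. Criteria of polynomial degree, such as the rank-one eigenvalue test, exist for every fixed rank and for no unbounded rank. The optimal value of a two-vertex problem cannot in general be assembled from finitely many Lyapunov, Riccati or eigenvalue problems of polynomial size, however close the vertices are. A solver built from these operations has to be a limiting process.

For intermediate ranks, the two sides of (3) differ by a factor of at most $O(\log n)$, and this gap is left open. The constants have not been optimized. No claim is made about the cost of approximate solutions.

## Appendix A: Remaining Proofs

### A.1 Proof of Lemma 4.1

A solution of (6) is a $p$-dimensional subspace of $\mathbb C^{3p+2}$ on which four quadratic forms vanish. The Grassmannian has dimension $2p(p+1)$, which equals the number of equations. Two published results are used. Both concern linear spaces of positive projective dimension on a general complex complete intersection, when the expected dimension of their family is zero.

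- The linear spaces are finite in number and reduced. They are counted by the top Chern class of the corresponding sum of symmetric powers of the dual tautological bundle, Debarre and Manivel (1998).
- Except for cubic surfaces and intersections of two quadrics, their monodromy group contains the alternating group, Hashimoto and Kadets (2022).

The incidence variety is a vector bundle over the Grassmannian. Its part outside the chart in (6) has smaller dimension than the space of quadruples $Q$, so all solutions lie in the chart for generic $Q$. With $Q$ regarded as indeterminates, the monodromy group is the Galois group over $\mathbb C(Q)$, which is a subgroup of that over $\mathbb K_0(Q)$.

It remains to estimate $D_p$. In Chern roots $x_1,\dots,x_p$, one quadric contributes

$$
\prod_{i\le j}(x_i+x_j)=2^px_1\cdots x_p\,s_\rho(x),
$$

where $s_\rho$ is the Schur polynomial of $\rho=(p-1,\dots,1,0)$. The class of a point is the partition with $p$ parts equal to $2p+2$. Hence $D_p/16^p$ is the multiplicity of $\det^{2p-2}$ in $V_\rho^{\otimes4}$, where $V_\lambda$ denotes the irreducible representation of $GL_p$ with highest weight $\lambda$.

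Write $V_\rho\otimes V_\rho=\bigoplus_\lambda m_\lambda V_\lambda$. Since $V_\rho\cong V_\rho^*\otimes\det^{p-1}$,

$$
D_p=16^p\sum_\lambda m_\lambda^2. \tag{A1}
$$

The sum is $2$ for $p=2$ and $8$ for $p=3$.

Put $N=p(p-1)/2$, so that $\dim V_\rho=2^N$. If $m_\lambda>0$, then $\gamma=\lambda-2\rho$ has nonpositive partial sums and total sum zero. Weyl's dimension formula gives

$$
\log\frac{\dim V_\lambda}{3^N}
=\sum_{i<j}\log\Big(1+\frac{\gamma_i-\gamma_j}{3(j-i)}\Big)
\le\frac13\sum_i\gamma_i\Big(\sum_{k=1}^{p-i}\frac1k-\sum_{k=1}^{i-1}\frac1k\Big)\le0.
$$

The last inequality follows by summation by parts, since the bracket decreases in $i$. Comparing dimensions now yields $\sum_\lambda m_\lambda\ge(4/3)^N$. At most $\binom{3p-2}{p}\le8^p$ partitions occur. By (A1) and the Cauchy–Schwarz inequality,

$$
D_p\ge2^p(4/3)^{p(p-1)}\ge(4/3)^{p^2}.\qquad\square
$$

### A.2 Proof of Theorem 3.1

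*Lower bound.* Let $\mathbb K_0$ contain the coefficients of a criterion, and take the line in Proposition 5.3. Suppose that the degree of the criterion is less than $D=[\mathbb K(\tau_*):\mathbb K]$. Each of its polynomials then either vanishes on the whole line or is nonzero at $\tau_*$. Its truth value is constant near $\tau_*$, a contradiction.

*Criteria correct on a dense set.* Let $r=n$. It is first shown that a pair on the line with $\tau>\tau_*$ is not a limit of quadratically stable pairs. In the first case of Proposition 5.3, its matrices have a positive eigenvalue. The third case does not occur.

In the second case, suppose that it is such a limit. By (9), $(T_1,T_2)$ is then a limit of pairs that are simultaneously similar to pairs of contractions. A subsequence of the latter converges. All words in this limit have the same traces as in $(T_1,T_2)$, so the two pairs have the same composition factors by the Brauer–Nesbitt theorem. Restrictions and quotients of contractions are contractions. Thus $(T_1,T_2)$ is similar to a block-triangular pair with contractive diagonal blocks.

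Shrinking the off-diagonal blocks by a similarity shows that $\mathbf P\succ\theta^2T_i^T\mathbf PT_i$, $i=1,2$, has a solution $\mathbf P\succ0$ for every $0<\theta<1$. Repeat the proofs of Lemmas 5.1 and 5.2, with a factor $\theta^2$ at each use of these inequalities. This gives $\theta^a\tau^2v<1$ for an integer $a$ independent of $\theta$. Hence $\tau\le\tau_*$, a contradiction.

Now let a criterion of degree less than $D$ be correct on a dense set. Its errors form a semialgebraic set with empty interior, so they lie in an algebraic hypersurface. Add to the line a rational direction, with parameter $\eta$, such that the resulting plane is not contained in that hypersurface.

On the plane, each polynomial of the criterion is either zero or of the form $\eta^jg(\tau,\eta)$, with $g$ defined over $\mathbb K$ and $g(\cdot,0)\ne0$. The degree bound gives $g(\tau_*,0)\ne0$. The criterion is therefore constant on a small half-disc $\eta>0$ about $(\tau_*,0)$. This half-disc contains an open set of quadratically stable pairs and an open set of pairs that are not. Both contain points outside the hypersurface, a contradiction.

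*Upper bound.* The following result is used, see Theorem 14.16 in Basu et al. (2006). A formula with polynomials of degree at most $d\ge2$ and at most two quantifier blocks, of sizes $k_1,k_2\ge1$, has a quantifier-free equivalent of degree $d^{O(k_1k_2)}$.

By scaling, (2) is solvable exactly when there are $R_0,R_1,R_2\in\mathbb R^{n\times n}$ such that $P=I+R_0^TR_0$ satisfies $A_i^TP+PA_i+I+R_i^TR_i=0$ for $i=1,2$. These equations are cubic and have $3n^2$ quantified variables. Hence $d(n,r)\le2^{O(n^2)}$.

Next write $A_2-A_1=BE$, where $B$ has $r$ columns and $E$ has full row rank. The full-block S-procedure of Scherer (2001) is used in the following form. A matrix $P$ satisfies both Lyapunov inequalities in (2) if and only if there is a quadratic form $\Xi(z,w)$ on $\mathbb R^{2r}$, positive definite on $\{w=0\}$ and on $\{w=z\}$, such that

$$
2x^TP(A_1x+Bw)+\Xi(Ex,w)<0\quad\text{for }(x,w)\ne0. \tag{A2}
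$$

Sufficiency follows by taking $w=0$ and $w=Ex$. For necessity, maximize the first term over $\{x:Ex=z\}$, on which it is strictly concave. The maximum is a quadratic form $f(z,w)$ that is negative definite on both subspaces. Then $\Xi=-f-\eta(|z|^2+|w|^2)$ works for small $\eta>0$.

If $A_1$ is Hurwitz, then $P\succ0$ is automatic. By the strict KYP lemma, Rantzer (1996), some $P$ satisfies (A2) exactly when the Hermitian extension of $\Xi$ is negative definite on $\{z=E(i\omega I-A_1)^{-1}Bw\}$ for all $\omega\in\mathbb R\cup\{\infty\}$.

After denominators are cleared, the definiteness conditions are sign conditions on minors of degree $O(nr)$. Eliminating $\omega$ and the $r(2r+1)$ coefficients of $\Xi$, and adding the Routh–Hurwitz conditions, gives degree $n^{O(r^2)}$ in $(A_1,B,E)$. Finally, distinguish cases according to the actual rank of $A_2-A_1$ and a nonzero minor of that order. In each case $B$ and $E$ are rational functions of degree $O(r)$ of the pair, with that minor as denominator. Thus $d(n,r)\le n^{O(r^2)}$. □

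### A.3 Proof of Theorem 3.2

Let $\mathbb K_0$ contain the constants of the procedure, and take the line in Proposition 5.3. Suppose that $(2b)^{k+1}<D=[\mathbb K(\tau_*):\mathbb K]$. It is shown by induction that after $j\le k$ steps the following holds.

1. All $\tau$ near $\tau_*$ have followed the same branch.
2. The listed numbers are real analytic germs at $\tau_*$ and lie in a finite extension $\mathbb F$ of $\mathbb K(\tau)$.
3. Their poles are bounded by one effective divisor $\mathfrak D$ of $\mathbb F$, of degree at most $(2b)^j$ over $\mathbb K$.

Initially $\mathbb F=\mathbb K(\tau)$ and $\mathfrak D$ is the place at infinity.

The order of vanishing at $\tau_*$ defines a place of $\mathbb F$ of degree at least $D$. A polynomial over $\mathbb K$ of degree at most $2b$ in the listed germs has poles bounded by $2b\mathfrak D$. If it is not the zero germ, its zero divisor has degree less than $D$, so it is nonzero at $\tau_*$. Every such polynomial therefore has constant sign near $\tau_*$. In particular, the next step is the same for all nearby $\tau$.

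For a step (R), replace $\mathfrak D$ by $(b+1)\mathfrak D+\operatorname{div}g_0$. This divisor is at least $\mathfrak D$ and bounds the poles of all $g_i/g_0$. Its degree is $(b+1)\deg\mathfrak D\le2b\deg\mathfrak D$.

For a step (E), the coefficients of the polynomial have constant sign near $\tau_*$. So do its principal subresultant coefficients with its derivative, which have degree at most $2b$. Its degree and its number of distinct complex roots are thus constant. The distinct real roots are then analytic germs that keep their order.

Let $\zeta$ be the selected root and $a$ the leading coefficient. Passing to $\mathbb F(\zeta)$ multiplies $\deg\mathfrak D$ by at most $b$. The element $a\zeta$ satisfies a monic equation whose $i$th coefficient from the top has poles bounded by $i\mathfrak D$. Its own poles are therefore bounded by $\mathfrak D$. Hence $2\mathfrak D+\operatorname{div}a$ bounds the poles of the new list, and the degree has grown by a factor of at most $2b$.

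This completes the induction. The output is the same for all $\tau$ near $\tau_*$, a contradiction.

For the converse, $j$ steps (R) list all monomials of degree at most $b^j$ in the data. Once $b^j\ge d(n,r)$, one more step evaluates the polynomials of an optimal criterion. □

### A.4 Proof of Theorem 3.3

Take Family I. With six vertices $A_i=-I$ and $M_i=2Y_{i-1}$, problem (1) is exactly (4).

For two vertices, let $\mathbf P$ have five block rows of order $\nu=3p+2$, numbered $0,\dots,4$. Let $T$ map each block to the next and the last to zero, and let $\theta>0$ be rational. Minimize $\langle C\oplus0,\mathbf P\rangle$ subject to

$$
\mathbf P\succeq\bigoplus_{j=0}^4\theta^{-2j}Y_j,\qquad
\mathbf P\succeq\theta^2T^T\mathbf PT+(0\oplus\theta^{-8}Y_5). \tag{A3}
$$

Write the diagonal blocks as $\theta^{-2j}P_j$. Then (A3) implies $P_j\succeq Y_j$ and $P_0\succeq\dots\succeq P_4\succeq Y_5$, so $P_0$ is feasible in (4). Conversely, a feasible $P$ in (4) gives the feasible matrix $\bigoplus_j\theta^{-2j}P$. The optimal value is therefore $v$.

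By (9), this is an instance of (1) of order $15p+10$ with $M_i\succeq0$. Here $A_1=-I$, and $A_2$ is the Cayley transform of $\theta T$, which tends to $-I$ as $\theta\to0$. Larger orders are obtained by adding a summand $-I$ with zero cost and zero constant terms.

(a) Take $\mathbb K_0=\mathbb Q$. The minimal polynomial in Lemma 4.2 has coefficients that are fixed rational functions of $(Q,C)$. By continuity, it vanishes at $v$ throughout the open set, wherever these functions are defined. By Hilbert's irreducibility theorem, the rational points at which specialization preserves its Galois group are dense in the real topology, see Chapter 9 of Lang (1983). Choose one in the open set.

(b) A procedure uses countably many constants. Let $\mathbb K_0$ contain them, and choose $(Q,C)$ generic. The numbers listed in a finite run lie in a tower over $\mathbb K_0(Q,C)$ whose successive degrees are less than $D_p$. By Lemmas 4.2 and 4.3, $v$ has degree $D_p>1$ over the top field, so it is never listed.

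(c) The statement that (1) has a feasible point of cost at most $t$ is expressed by quadratic conditions with $O(n^2)$ quantified variables. As in Section A.2, it has a quantifier-free form of degree $2^{O(n^2)}$. For the instances considered the optimal value is finite, so it is a root of one of the polynomials that do not vanish identically in $t$. A procedure finds it by listing the real roots of these polynomials and testing the formula on the intervals they bound. □
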